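# Single-Use Expressions with Mixed Sign Domains: Pointwise Approximation of the Convex and Concave Envelopes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The convex and concave envelopes are the strongest convex bounds on a function, but they are known for few functions of many variables. This paper treats all expressions built from the four arithmetic operations in which each variable occurs once, over any box on which no denominator vanishes. For rational data and any given point of the box, an affine underestimator and an affine overestimator are computed whose difference at that point is at most $1+\varepsilon$ times the difference of the envelopes. The time is polynomial in the input length and $1/\varepsilon$. The same holds for polynomials given by tree networks of fixed rank. For a multilinear monomial of any degree over a rational box, one linear relaxation, of size polynomial in the input length and $1/\varepsilon$, attains the factor $1+\varepsilon$ at all points simultaneously. Unless P = NP, no polynomial time algorithm attains the factor 1 for monomials, or the factor $2^n$ when each of the $n$ variables may occur twice.

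**Key words:** Approximation scheme, Concave envelope, Convex envelope, Multilinear monomial, Single-use expression

## 1. Introduction

Deterministic global optimization algorithms usually bound a function by following its expression, one operation at a time. An expression is *single-use* if each variable occurs in it once. Examples are $x_1\cdots x_n$, the fractional term $x_1x_2/x_3$, and continued fractions. For constant bounds the recursive approach loses nothing on such expressions: if no denominator vanishes on the box, interval arithmetic returns the exact range (Moore, 1966). For convex bounds it can lose a great deal. Meyer and Floudas (2004) derived the envelopes of $x_1x_2x_3$ over boxes with mixed signs, and found that repeated use of the bilinear envelopes of McCormick (1976) seldom recovers them.

In higher degree, exact descriptions of manageable size have been published for special boxes. They include boxes with zero lower bounds (Ryoo and Sahinidis, 2001), boxes symmetric about the origin (Luedtke et al., 2012), boxes with identical intervals (Xu et al., 2020), and a further class of nonnegative boxes (Lee et al., 2026). The concave envelope over nonnegative boxes is also known (Tawarmalani et al., 2013). For a general box, the vertex description of Rikun (1997) has $2^n$ points. Stronger relaxations of composite functions are given by He and Tawarmalani (2021) and Zhu et al. (2026). We know of no published polynomial time method whose loss at every point of every box is bounded by a constant factor, even for one monomial of unrestricted degree.

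This paper gives such a method, with factor $1+\varepsilon$, for every single-use expression whose denominators do not vanish on the box. It is a convex counterpart of Moore's theorem. The data are assumed rational, and the bounds are computed for a given point. For multilinear monomials we also construct one linear relaxation that serves all points.

Let $f$ be continuous on the box $B=\prod_{i=1}^n[\underline x_i,\overline x_i]$, where $n\ge2$ and $\underline x_i\le\overline x_i$. Put

$$\mathcal C(B):=\operatorname{conv}\{(x,f(x)):x\in B\}.$$

The lower and upper boundaries of this set are the convex envelope $\underline f_B$ and the concave envelope $\overline f_B$. As in Luedtke et al. (2012), a relaxation is compared with the *gap*

$$\gamma_B(x):=\overline f_B(x)-\underline f_B(x).$$

The gap is nonnegative and concave, and it does not increase when $B$ is replaced by a smaller box. We omit the subscript when the box is clear. Our target is the set

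$$\mathcal C_\varepsilon(B):=\{(x,w):x\in B,\ \underline f(x)-\tfrac\varepsilon2\gamma(x)\le w\le\overline f(x)+\tfrac\varepsilon2\gamma(x)\},$$

which is convex because $\gamma$ is concave. It permits no error on a face where $f$ is affine, and the permitted error can be exponentially small elsewhere.

The proofs use several known tools. States are rounded as in the dynamic programming of Ibarra and Kim (1975), and dynamic programs are written as linear programs as in Martin et al. (1990). The nested boxes of Lemma 2.2 are truncated dilates of a region of Macbeath (1952). Section 4 uses the linearization technique of Sherali and Adams (1990).

## 2. Polyhedral Models of the Convex Hull

A *linear formulation* of a polytope is a system of linear constraints whose solution set projects onto it. Its *size* is the number of variables and constraints. The convex hull of a finite union of nonempty polytopes has a formulation whose size is of the order of their total size (Balas, 1998).

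Let $\operatorname{osc}$ denote maximum minus minimum. The *nonlinearity* of $f$ on $B$ is

$$N(B):=\min_{\ell\text{ affine}}\operatorname{osc}_B(f-\ell).$$

A polytope $P$ is a *$\theta$-model* on $B$ if every point of either of the sets $P$ and $\mathcal C(B)$ can be moved into the other by changing $w$ by at most $\theta$. The following four lemmas are proved in the appendix.

LEMMA 2.1. *If $x^\circ$ is the centre of $B$, then $\max_B\gamma_B\le N(B)\le2\gamma_B(x^\circ)$.*

LEMMA 2.2. *Let $x\in B$, let $p_i$ be the distance from $x_i$ to its nearer bound, and put*

$$B_j:=\{z\in B:|z_i-x_i|\le2^jp_i\text{ for all }i\},\qquad j=0,1,\dots$$

*Then $N(B_j)\le2^{j+2}\gamma_B(x)$.*

Now take a rooted binary tree whose leaves are the variables. At a node $\nu$, write a point of $B$ as $(u,z)$, where $u$ holds the variables below $\nu$. Define

$$\Delta_\nu(u,u'):=\max_{z,z'}\,|f(u,z)-f(u',z)-f(u,z')+f(u',z')|.$$

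Affine functions cancel in this expression, so

$$\Delta_\nu(u,u')\le2N(B).\tag{2.1}$$

A *rounding scheme of accuracy $\delta$* consists of the following.

**(a)** Each variable has a finite grid $Q_i\subseteq[\underline x_i,\overline x_i]$ containing both bounds. For some affine $\ell$, the function $f-\ell$ changes by at most $\delta$ whenever one coordinate of a point of $B$ moves within one closed grid interval.

**(b)** Each internal node $\nu$ other than the root, with children $\nu_1,\nu_2$, has a set $Q_\nu\subseteq Q_{\nu_1}\times Q_{\nu_2}$ and a map $\pi_\nu:Q_{\nu_1}\times Q_{\nu_2}\to Q_\nu$ such that $\Delta_\nu(q,\pi_\nu q)\le\delta$ for all $q$.

At each node in (b), fix a value $z^\circ$ of the outside variables and put $c_\nu(q):=f(q,z^\circ)-f(\pi_\nu q,z^\circ)$. At the root put $c_\nu(q):=f(q)$.

Introduce a probability vector $\lambda_\nu$ on $Q_{\nu_1}\times Q_{\nu_2}$ for every internal node, and impose these linear constraints:

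- If $\mu$ is an internal child of $\nu$, the image of $\lambda_\mu$ under $\pi_\mu$ equals the marginal of $\lambda_\nu$ on $Q_\mu$.
- If the leaf $i$ is a child of $\nu$, then $x_i$ is the mean of the marginal of $\lambda_\nu$ on $Q_i$.
- $w=\sum_\nu\sum_q\lambda_\nu(q)c_\nu(q)$.

LEMMA 2.3. *The projection of this system onto $(x,w)$ is a $2n\delta$-model on $B$.*

The last lemma supplies grids that remain accurate near a pole. For $\kappa\ge1$ and $0<\tau\le1$, let $G(\kappa,\tau)\subset[0,1]$ consist of $1/2$, the numbers $((1+\tau)^j-1)/\kappa<1/2$ with $j=0,1,\dots$, and their reflections in $1/2$. It has $O(\tau^{-1}\ln(2\kappa))$ points.

LEMMA 2.4. *Let $R=A/(D_1D_2)$, where $A$ is a polynomial of degree at most two, and each $D_i$ is affine and positive on $[0,1]$ with $\max D_i\le\kappa\min D_i$. On each interval of $G(\kappa,\tau)$, the oscillation of $R$ is at most $27\tau\operatorname{osc}_{[0,1]}R$.*

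## 3. Main Results: Bounds at a Given Point

All numerical data, including tolerances, are rational and written in binary. No assumption is made on the signs of the bounds. Two cases are considered.

### 3.1. CASE 1: SINGLE-USE EXPRESSIONS

The function $f$ is given by an expression in $+,-,\times,\div$ and constants, in which each variable occurs once. No denominator vanishes on $B$. Put

$$\kappa:=\prod_{D}\frac{\max_B|D|}{\min_B|D|},$$

where $D$ runs over the denominators of the expression. Interval arithmetic computes $\kappa$ exactly, and $\ln\kappa$ is polynomially bounded in the input length. If there is no division then $\kappa=1$.

### 3.2. CASE 2: POLYNOMIALS OF FIXED TREE RANK

Fix an integer $r$. The function $f$ is given by a binary tree. Leaf $i$ computes a vector of $r$ polynomials in $x_i$, with all coefficients listed. Each internal node applies a bilinear map $\mathbb R^r\times\mathbb R^r\to\mathbb R^r$ to the vectors of its children. The first coordinate at the root is $f$.

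This is the hierarchical format of Hackbusch and Kühn (2009). It includes sums of $r$ products of univariate polynomials, powers $(a^{T}x+b)^{r-1}$, and the elementary symmetric polynomial of degree $r-1$.

### 3.3. STATEMENTS

THEOREM 3.1. *In Case 1, and in Case 2 for each fixed $r$, there is a deterministic algorithm that takes $f$, $B$, a point $x\in B$ and $\varepsilon\in(0,1)$, and returns affine functions $\underline\ell,\overline\ell$ such that $\underline\ell\le f\le\overline\ell$ on all of $B$ and*

$$\underline\ell(x)\ge\underline f(x)-\tfrac\varepsilon2\gamma(x),\qquad\overline\ell(x)\le\overline f(x)+\tfrac\varepsilon2\gamma(x).$$

*Its running time is polynomial in the input length and $1/\varepsilon$.*

The algorithm applies the next result to each of the boxes $B_j$.

PROPOSITION 3.2. *In the same two cases, given $\eta\in(0,1)$, one can compute a number $\theta\le\eta N(B)$ and a linear formulation of a $\theta$-model on $B$, in time polynomial in the input length and $1/\eta$. In Case 1 its size is $O(n^3\eta^{-2}\ln^2(2\kappa))$.*

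Neither the tolerance nor the single-use assumption in Case 1 can simply be dropped.

PROPOSITION 3.3. *Suppose that P ≠ NP.*

*(i) No algorithm with the guarantee of Theorem 3.1 runs in time polynomial in the input length and $\ln(1/\varepsilon)$, even for $x_1\cdots x_n$ at the centre of a positive box. Nor can the convex envelope be evaluated there exactly in polynomial time.*

*(ii) For expressions in which each variable occurs twice and no denominator vanishes on $B$, no polynomial time algorithm returns affine bounds valid on $B$ with $\overline\ell(x)-\underline\ell(x)\le2^n\gamma(x)$.*

### 3.4. ILLUSTRATION

Let $f=x_1x_2x_3$, $B=[0,1]^3$ and $x=(\frac12,\frac12,p)$ with $0<p\le\frac12$. Then $\gamma(x)=p$, whereas the largest gap is $2/3$. To meet the target at $x$ through one application of Proposition 3.2, we would need $\eta$ of order $\varepsilon p$.

The boxes of Lemma 2.2 are $B_j=[0,1]^2\times[0,s_j]$ with $s_j=\min\{1,(2^j+1)p\}$, and $N(B_j)=s_jN(B)$. The algorithm uses about $\log_2(1/p)$ models, each with a tolerance $\eta$ independent of $p$.

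## 4. Main Results: One Relaxation for a Multilinear Monomial

THEOREM 4.1. *Let $f=x_1\cdots x_n$, let $B$ be a rational box with $\underline x_i<\overline x_i$ and bounds of any sign, and let $\varepsilon\in(0,1)$ be rational. In time polynomial in the input length and $1/\varepsilon$, one can construct a linear formulation of a polytope $\mathcal R$ such that*

$$\mathcal C(B)\subseteq\mathcal R\subseteq\mathcal C_\varepsilon(B).$$

This section defines $\mathcal R$.

### 4.1. FACTORIZATION

Write the two bounds of $x_i$ as $e_i$ and $\rho_ie_i$, where $-1\le\rho_i<1$. Affine changes of the individual variables and a nonzero scaling of $w$ preserve the assertion. We may therefore take

$$B=[0,1]^n,\qquad f(x)=\prod_i(1-a_ix_i),\qquad a_i=1-\rho_i.$$

Every factor has modulus at most one on $B$. The letter $v$ denotes a vertex of $B$. Put $H:=\lceil12n^3/\varepsilon\rceil$ and $\eta:=1/H$.

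If $\rho_i\ne0$, take the integer $s_i\ge-1$ with $(1-\eta)^{s_i+1}\le|\rho_i|<(1-\eta)^{s_i}$, and put

$$\tilde\rho_i:=\operatorname{sign}(\rho_i)(1-\eta)^{s_i},\qquad\alpha_i:=1-\rho_i/\tilde\rho_i.$$

If $\rho_i=0$, put $\tilde\rho_i:=0$ and $\alpha_i:=\eta$. In all cases $0<\alpha_i\le\min\{\eta,a_i\}$; note that $s_i=-1$ only when $a_i=2$. At the vertices,

$$f(v)=W(v)h(v),\qquad W(v):=\prod_{i:\,v_i=1}\tilde\rho_i,\qquad h(v):=\prod_i(1-\alpha_iv_i).\tag{4.1}$$

Number the variables so that $\alpha_1\ge\dots\ge\alpha_n$. Put $h_i:=\prod_{l<i}(1-\alpha_lv_l)$. Then $h_1=1$, $h_{n+1}=h$, and $\frac12\le1-n\eta\le h_i\le1$.

### 4.2. STATES

Define the *level* $k(i)$ by $\eta^{k(i)+1}<\alpha_i\le\eta^{k(i)}$. Round $\alpha_i$ down to a multiple $\tilde\alpha_i$ of $\eta^{k(i)+2}$.

An index $i<j$ is *near* $j$ if $k(j)\le k(i)+1$, and *far from* $j$ otherwise. Then

$$0\le\alpha_i-\tilde\alpha_i\le\eta\alpha_i,\qquad\text{and}\qquad\alpha_j\le\eta\alpha_i\ \text{ if $i$ is far from $j$}.\tag{4.2}$$

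The *state* $\sigma_t$ of a vertex consists of three numbers:

- the product of the $\tilde\rho_i$ with $i\le t$ and $v_i=1$;
- the sum of $\tilde\alpha_iv_i$ over $i\le t$ with $k(i)=k(t)$;
- the same sum over $i\le t$ with $k(i)=k(t)-1$.

Put $\sigma_0:=(1,0,0)$. The pair $(\sigma_{t-1},v_t)$ determines $\sigma_t$, and $\sigma_{t-1}$ determines

$$S_t:=\sum_{i\text{ near }t}\tilde\alpha_iv_i.$$

Let $L:=\sum_{\rho_i\ne0}\ln(1/|\rho_i|)$. The first component of a state has $O(n+HL)$ possible values, and each of the others has at most $nH^2+1$. Hence the set $\Sigma_t$ of possible states can be listed in polynomial time.

### 4.3. THE LINEAR SYSTEM

Fix a value $c$ attained by $W$. Square brackets denote linearization: expand the expression, replace $h_1$ by 1 and each linear term $v_j$ by $x_j$, and replace each remaining product $v_iv_j$, $h_i$, $h_iv_j$ or $h_iv_iv_j$ by a variable of its own. Impose $w=c[h_{n+1}]$ and

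$$[h_{i+1}]=[(1-\alpha_iv_i)h_i]\quad(i\le n),\qquad[h_{i+1}v_j]=[(1-\alpha_iv_i)h_iv_j]\quad(i<j).\tag{4.3}$$

For $i<j$, and for $\chi$ equal to each of $v_iv_j$, $v_i(1-v_j)$, $(1-v_i)v_j$ and $(1-v_i)(1-v_j)$, impose

$$(1-n\eta)[\chi]\le[h_i\chi]\le[\chi].\tag{4.4}$$

These imply the McCormick inequalities $[\chi]\ge0$.

Next, for each $t$ and each $M\subseteq\{1,\dots,t-1\}$ with $|M|\le3$, introduce a probability vector $\lambda_{t,M}$ on the triples

$$(\sigma_{t-1},v_M,v_t)\in\Sigma_{t-1}\times\{0,1\}^M\times\{0,1\}.$$

Writing $E_{t,M}$ for its expectation, impose

$$E_{t,M}v_t=x_t,\qquad E_{t,M}(v_iv_t)=[v_iv_t]\ \ (i\in M),\qquad E_{t,M}(S_tv_t)=\sum_{i\text{ near }t}\tilde\alpha_i[v_iv_t].\tag{4.5}$$

Two further conditions complete the system.

**Consistency.** If $t<n$, $M'\subseteq M\cup\{t\}$ and $|M'|\le3$, then $(\sigma_t,v_{M'})$ has the same distribution under $\lambda_{t,M}$ and $\lambda_{t+1,M'}$.

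**Termination.** Under each $\lambda_{n,M}$, the first component of $\sigma_n$ equals $c$ with probability one.

Let $\mathcal R_c$ be the projection of this bounded linear system onto $(x,w)$, and put $\mathcal R:=\operatorname{conv}\bigcup_c\mathcal R_c$. There are $O(n+HL)$ values of $c$, with $O(n^4)$ probability vectors for each. The formulation of $\mathcal R$ is therefore constructed in polynomial time.

## 5. Proofs of the Main Results

### 5.1. PROOF OF PROPOSITION 3.2

Write $N=N(B)$, and let $\ell$ attain the minimum that defines $N$. The algorithm needs to know neither of them. We first construct an $(\eta N/8)$-model.

In both cases the sets $Q_\nu$ are built from the leaves upward. The elements of $Q_{\nu_1}\times Q_{\nu_2}$ are divided into classes, and $\pi_\nu$ maps each class to one of its members. Thus every $Q_\nu$ consists of grid points, and all numbers that arise have polynomial length.

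*Case 1.* The internal nodes of the tree are the operations both of whose operands contain variables. Let $y_\nu(u)$ be the subexpression at $\nu$, and let $I_\nu$ be its range. Then $f(u,z)=F_z(y_\nu(u))$.

We claim that $F_z=A/D$ with $A,D$ affine, $D>0$, and $\max D\le\kappa\min D$ on $I_\nu$. Start from $y/1$ and follow the expression upward. Each step combines the current value $A/D$ with a number $s$ that depends only on $z$. Only the step $s\div(A/D)=sD/A$ changes $D$, and it multiplies $D$ by the value of that denominator of the expression. The final $D$ is therefore a product of values of distinct denominators. Every $y\in I_\nu$ is attained, so these values lie in the ranges used to define $\kappa$. The claim follows, after a change of sign if necessary.

Put $\tau:=\eta/(864n)$, and place an affine copy of $G(\kappa,\tau)$ on each $I_\nu$. If $I_\nu$ is a point, use that point as a single interval.

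At a leaf, this grid is $Q_i$. Lemma 2.4 applies to $f-\ell$ as a function of $x_i$, whose oscillation is at most $N$. This gives (a) with accuracy $27\tau N$.

At an internal node, classify $q$ by a grid interval containing $y_\nu(q)$. Lemma 2.4 applies to $F_z-F_{z'}$, whose oscillation on $I_\nu$ is at most $2N$ by (2.1). This gives (b) with accuracy $54\tau N$.

Lemma 2.3 now yields a model with error $108n\tau N=\eta N/8$. Its size is $O(n\tau^{-2}\ln^2(2\kappa))$, as stated.

*Case 2.* Put $\tau:=\eta/(32nr)$, and let $d\ge1$ bound the degrees at the leaves. Markov's inequality gives $|R'|\le d^2\operatorname{osc}R$ for a polynomial $R$ of degree at most $d$ on $[0,1]$. Uniform grids with $\lceil d^2/\tau\rceil$ intervals therefore satisfy (a) with accuracy $\tau N$.

At an internal node, $f(u,z)=\beta(z)^Ty_\nu(u)$, where $y_\nu(u)\in\mathbb R^r$ is the vector computed there. Fix $q_0\in Q_{\nu_1}\times Q_{\nu_2}$ and consider all vectors $y_\nu(q)-y_\nu(q_0)$. Choose from them a basis of their span in which they all have coordinates in $[-2,2]$. This is an approximate barycentric spanner (Awerbuch and Kleinberg, 2008). To find it, exchange a basis vector whenever some coordinate exceeds 2 in modulus. Each exchange more than doubles the modulus of the determinant, so there are polynomially many exchanges.

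By (2.1), every basis vector $e$ satisfies $|(\beta(z)-\beta(z'))^Te|\le2N$. Classify $q$ by a cube of side $\tau$ containing its coordinate vector. There are at most $(1+4/\tau)^r$ classes, and (b) holds with accuracy $2r\tau N$. Lemma 2.3 yields a model with error $4nr\tau N=\eta N/8$.

*Computation of $\theta$.* By linear programming, find the length $g$ of the vertical segment of the model above the centre of $B$. Lemma 2.1 gives $N/4\le g\le5N/4$. Hence $\theta:=\eta g/2$ satisfies $\eta N/8\le\theta\le\eta N$. □

### 5.2. PROOF OF THEOREM 3.1

By symmetry it suffices to construct $\underline\ell$. Let $b$ be a vertex nearest to $x$, so that $p_i=|x_i-b_i|$. Let $F$ be the face of $B$ on which $z_i=x_i$ whenever $p_i=0$. The boxes of Lemma 2.2 satisfy $B_J=F$ for some $J$ that is polynomially bounded in the input length.

Put $\eta:=\varepsilon/(32(n+1))$. For $j=0,\dots,J$, use Proposition 3.2 to compute a $\theta_j$-model $P_j$ on $B_j$ with $\theta_j\le\eta N(B_j)$. Lemma 2.2 gives

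$$\Theta:=\max_j2^{2-j}\theta_j\le16\eta\,\gamma_B(x).\tag{5.1}$$

Raise each model by its own error, and put

$$P:=\operatorname{conv}\bigcup_j\big(P_j+(0,\theta_j)\big).$$

Every point $(z,w)$ of a raised model satisfies $w\ge\underline f_{B_j}(z)\ge\underline f_B(z)$. By convexity, $w\ge\underline f_B(z)$ throughout $P$. Minimize $w$ over $P$ subject to $z=x$. Linear programming duality provides an affine function $\ell$ with

$$\ell(z)\le w\ \text{ on }P,\qquad\ell(x)\ge\underline f_B(x).$$

This function need not underestimate $f$. We correct it with

$$\omega(z):=1+\sum_{i:\,p_i>0}\frac{|z_i-b_i|}{p_i},$$

which is affine on $B$ and satisfies $\omega(x)\le n+1$.

Let $z\in F$, and let $j$ be least with $z\in B_j$. Then $\omega(z)\ge2^{j-1}$. This is clear for $j=0$. For $j\ge1$, some $i$ with $p_i>0$ has $|z_i-x_i|>2^{j-1}p_i$, and so $|z_i-b_i|/p_i>2^{j-1}-1$.

The $j$th raised model contains a point $(z,w)$ with $w\le f(z)+2\theta_j$. Consequently

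$$\ell(z)\le f(z)+2\theta_j\le f(z)+2^{j-1}\Theta\le f(z)+\Theta\,\omega(z).$$

Thus $\ell-\Theta\omega$ underestimates $f$ on $F$. By (5.1), its value at $x$ is at least $\underline f_B(x)-\frac\varepsilon2\gamma_B(x)$.

It remains to extend the bound to $B$. Propagating bounds on values and derivatives through the expression or tree, with exact ranges for the denominators, gives a number $K$ of polynomial length with $|\partial f/\partial x_i|\le K$ on $B$. Let $z^F$ be the projection of $z$ onto $F$, and put

$$\underline\ell(z):=(\ell-\Theta\omega)(z^F)-K\sum_{i:\,p_i=0}|z_i-b_i|.$$

This function is affine on $B$, underestimates $f$ there, and has the required value at $x$. □

### 5.3. PROOF OF THEOREM 4.1

Every vertex $v$ with $W(v)=c$ gives a solution of the system of Section 4.3 with $x=v$ and $w=f(v)$. Since $\mathcal C(B)$ is the convex hull of the points $(v,f(v))$ (Rikun, 1997), we have $\mathcal C(B)\subseteq\mathcal R$. As $\mathcal C_\varepsilon(B)$ is convex, it remains to show that it contains each $\mathcal R_c$.

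Fix a solution of the system, with projection $(x,w)$. Put

$$p_i:=\min\{x_i,1-x_i\},\qquad p_{ij}:=\min\{p_i,p_j\},\qquad\Gamma:=\max_{i\ne j}\alpha_i\alpha_jp_{ij}.$$

The McCormick inequalities confine $[v_iv_j]$ to an interval of length $p_{ij}$, which is the gap of the product $x_ix_j$.

*Step 1: a distribution on the vertices.* If some index is far from $j$, let $m(j)$ be the least such index at which $p_i$ is largest. Put

$$M_t:=\{m(j):j\ge t\}\cap\{1,\dots,t-1\}.$$

Then $M_{t+1}\subseteq M_t\cup\{t\}$, and $m(t)\in M_t$ whenever $m(t)$ is defined.

Moreover $|M_t|\le3$. Indeed, $m(j)$ depends only on $k(j)$, so the levels $k(t)$ and $k(t)+1$ contribute at most two elements. If $k(j)\ge k(t)+2$, then all of $1,\dots,t-1$ are far from $j$. In that case $m(j)<t$ forces $m(j)$ to be the least maximizer of $p_i$ on $\{1,\dots,t-1\}$.

Generate $v_1,\dots,v_n$ in order, drawing $v_t$ from $\lambda_{t,M_t}$ conditioned on the current values of $\sigma_{t-1}$ and $v_{M_t}$. By consistency and induction, $(\sigma_{t-1},v_{M_t},v_t)$ has distribution $\lambda_{t,M_t}$.

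Let $E$ denote expectation for this random vertex. By termination, $W(v)=c$ with probability one. By (4.5), $Ev=x$. Hence

$$(x,\,cEh)\in\mathcal C(B).\tag{5.2}$$

Put $d_{ij}: = [v_iv_j]-E(v_iv_j)$. Both terms satisfy the McCormick inequalities, so $|d_{ij}|\le p_{ij}$. From (4.5) we also have

$$d_{m(j),j}=0,\qquad\sum_{i\text{ near }j}\tilde\alpha_id_{ij}=0.\tag{5.3}$$

*Step 2: the quadratic part.* We show that

$$\Big|\sum_{i<j}\alpha_i\alpha_jd_{ij}\Big|\le n^2\eta\Gamma.\tag{5.4}$$

In the near pairs, (5.3) allows $\alpha_i$ to be replaced by $\alpha_i-\tilde\alpha_i$. Each such pair then contributes at most $\eta\Gamma$, by (4.2). The pairs $(m(j),j)$ contribute nothing.

Finally, suppose that $i$ is far from $j$ and $i\ne m:=m(j)$. Then $p_m\ge p_i$ and $\alpha_j\le\eta\alpha_m$, so

$$\alpha_i\alpha_j|d_{ij}|\le\eta\,\alpha_i\alpha_mp_i=\eta\,\alpha_i\alpha_mp_{im}\le\eta\Gamma.$$

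This proves (5.4).

*Step 3: the higher order part.* Let $b$ be a vertex nearest to $x$, and put $g_l:=1-\alpha_lb_l$. The recursion for $h_i$ can be written as

$$h_{i+1}-g_ih_i=-\alpha_i(v_i-b_i)h_i.$$

By (4.3), its linearization holds both as it stands and after multiplication by $v_j-b_j$ for $j>i$. Telescoping gives

$$[h]=\prod_lg_l-\sum_j\alpha_j\Big(\prod_{l>j}g_l\Big)[(v_j-b_j)h_j],$$

$$[(v_j-b_j)h_j]=(x_j-b_j)\prod_{l<j}g_l-\sum_{i<j}\alpha_i\Big(\prod_{i<l<j}g_l\Big)[(v_i-b_i)(v_j-b_j)h_i].$$

Therefore

$$[h]=T_b(x)+\sum_{i<j}\alpha_i\alpha_jG_{ij}\,[(v_i-b_i)(v_j-b_j)h_i],$$

where $T_b$ is an affine function determined by $b$, and $G_{ij}:=\prod_{l>i,\,l\ne j}g_l\in[1-n\eta,1]$.

The product $(v_i-b_i)(v_j-b_j)$ equals $\pm\chi$ for one of the four functions in (4.4), and $0\le[\chi]\le p_{ij}$ for this $\chi$. By (4.4),

$$\big|G_{ij}[h_i\chi]-[\chi]\big|\le2n\eta\,p_{ij}.$$

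Summing over the pairs, we obtain

$$\Big|[h]-A_b(x)-\sum_{i<j}\alpha_i\alpha_j[v_iv_j]\Big|\le n^3\eta\Gamma,$$

where the affine function $A_b$ is also determined by $b$. The true expectations satisfy (4.3) and (4.4) with the same $x$, so the same estimate holds for them. Together with (5.4), this gives

$$\big|[h]-Eh\big|\le3n^3\eta\Gamma.\tag{5.5}$$

*Step 4: comparison with the gap.* Fix $i\ne j$. In the random vertex, replace $v_i,v_j$ by $x_i,x_j$. The resulting random point still has mean $x$. It lies on a two-dimensional face on which

$$f(z)=C(1-a_iz_i)(1-a_jz_j),\qquad|C|\ge|f(v)|\ge|c|/2.$$

The gap at this point is at least $|C|a_ia_jp_{ij}$. Concavity of $\gamma$ and the bounds $a_l\ge\alpha_l$ now give $\gamma(x)\ge|c|\Gamma/2$. By (5.5),

$$|w-cEh|\le3n^3\eta|c|\Gamma\le6n^3\eta\,\gamma(x)\le\tfrac\varepsilon2\gamma(x).$$

In view of (5.2), $(x,w)\in\mathcal C_\varepsilon(B)$. □

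### 5.4. PROOF OF PROPOSITION 3.3

It is NP-hard to decide whether positive integers $a_1,\dots,a_n$ can be split into two sets with equal products (Ng et al., 2010). We may assume that $a_i\ge2$ and $\prod_ia_i=M^2$ for an integer $M$. Let $B=\prod_i[1,a_i]$, with centre $x^\circ$. Let $Y(v)$ be the product of the coordinates of a vertex $v$. A split exists exactly when $Y(v)=M$ for some $v$, and then the opposite vertex has the same product.

(i) Every distribution on the vertices with mean $x^\circ$ has $E\ln Y=\ln M$. By Jensen's inequality, $\underline f(x^\circ)\ge M$, with equality exactly when a split exists.

This value is the optimum of a linear program with integer costs, a 0–1 matrix with $n+1$ rows, and a half-integer right-hand side. Its denominator is therefore at most $2(n+1)!$. Since $\gamma(x^\circ)\le M^2$, the choice $\varepsilon=1/(2M^2(n+1)!)$ gives $\underline\ell(x^\circ)>M$ exactly when no split exists.

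(ii) Put $K:=2^n$ and

$$g(x):=\prod_ix_i+\prod_i(1+a_i-x_i)-2M,\qquad f(x):=\frac1{1+Kg(x)}.$$

At a vertex, $g=(Y-M)^2/Y$ is a nonnegative integer. Since $g$ is multilinear, it is minimized at a vertex, so the denominator of $f$ is at least one on $B$.

If no split exists, then $0<f\le1/(1+K)$ and $\gamma(x^\circ)<1/(1+K)$. If a split exists, then $f=1$ at two opposite vertices, while $f\le1/(1+K)$ at the lowest and highest vertices. In that case $\gamma(x^\circ)\ge K/(1+K)$. Bounds within the factor $K$ distinguish the two cases. □

## 6. Comparison with Other Bounding Schemes

### 6.1. RECURSIVE BILINEAR BOUNDS

Consider $(x_1x_2)x_3$ on $[1,2]^3$ at $x=(1,2,\frac32)$. This point lies on an edge, so both envelopes equal 3 there. The intermediate product has value 2 and range $[1,4]$. The second bilinear relaxation then admits every $w\in[\frac52,\frac72]$.

Thus this recursive relaxation lies in $\mathcal C_\varepsilon(B)$ for no finite $\varepsilon$. Unbounded ratios of this kind were observed by Luedtke et al. (2012). The polytope of Theorem 4.1 is exact at such points and has ratio at most $1+\varepsilon$ at all others.

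### 6.2. DISCRETIZATION

The closest general construction is that of Bienstock and Muñoz (2018), who approximate polynomial programs of bounded treewidth by linear programs. Their error is proportional to the size of the coefficients. Mittal and Schulz (2013) approximate optimal values for a class of low-rank functions, with error relative to the optimal value.

Neither type of error controls the ratio to the gap. For example, for fixed $n$, a monomial on $[1,1+s]^n$ has values of order 1, a range of order $s$, and a largest gap of order $s^2$ as $s\to0$. Lemma 2.3 rounds only the interaction between the two sides of a node, so the affine part of $f$ causes no error. In particular, the size bound in Proposition 3.2 does not grow as a branch and bound algorithm shrinks the box.

## 7. Conclusions

For single-use arithmetic expressions with rational data and nonvanishing denominators, both envelopes can be approximated in fully polynomial time at any given point of a box, with error proportional to the gap at that point. The same is true for polynomials given by tree networks of fixed rank. For multilinear monomials, one linear relaxation of polynomial size provides this accuracy everywhere.

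The polynomial bounds have high degree, particularly in Theorem 4.1, and no claim is made about computational performance. It remains open whether one linear relaxation of polynomial size can serve all points for every single-use expression.

## Appendix

*Proof of Lemma 2.1.* The graph of $f$ lies between two parallel hyperplanes at vertical distance $N(B)$, and so does its convex hull. This gives the first inequality.

The centre is a relative interior point of $B$. Hence there are affine functions $\ell_1\le f\le\ell_2$ on $B$ with $(\ell_2-\ell_1)(x^\circ)=\gamma_B(x^\circ)$. The values of $\ell_2-\ell_1$ at $z$ and $2x^\circ-z$ are nonnegative and sum to $2\gamma_B(x^\circ)$. Therefore $0\le f-\ell_1\le2\gamma_B(x^\circ)$ on $B$. □

*Proof of Lemma 2.2.* Let $z$ be the centre of $B_j$, and put $z':=x-2^{-j}(z-x)$. Then $|z'_i-x_i|\le p_i$, so $z'\in B$. Also $x=(z+2^jz')/(2^j+1)$. Concavity, monotonicity in the box, and Lemma 2.1 give

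$$\gamma_B(x)\ge\frac{\gamma_B(z)}{2^j+1}\ge\frac{\gamma_{B_j}(z)}{2^{j+1}}\ge\frac{N(B_j)}{2^{j+2}}.\qquad\square$$

*Proof of Lemma 2.3.* Start with a grid point $v$ and visit the internal nodes from the leaves upward. At $\nu$, the current variables below $\nu$ form an element $q_\nu\in Q_{\nu_1}\times Q_{\nu_2}$. Unless $\nu$ is the root, replace them by $\pi_\nu q_\nu$. By (b), the resulting decrease in $f$ differs from $c_\nu(q_\nu)$ by at most $\delta$. Thus

$$\tilde f(v):=\sum_\nu c_\nu(q_\nu)\quad\text{satisfies}\quad|\tilde f(v)-f(v)|\le n\delta.$$

We claim that the projection is $P=\operatorname{conv}\{(v,\tilde f(v))\}$. Point masses at the $q_\nu$ show that it contains $P$.

Conversely, given a solution, draw a pair from the probability vector at the root. Whenever an internal node $\mu$ has received a value in $Q_\mu$, draw the values of its children from $\lambda_\mu$, conditioned on having that image under $\pi_\mu$. The constraints ensure that the pair drawn at each $\nu$ has distribution $\lambda_\nu$. The leaves form a random grid point $v$ whose elements $q_\nu$ are exactly the pairs drawn. Hence $(x,w)=E(v,\tilde f(v))\in P$.

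Every point of $P$ is therefore within $n\delta$ of $\mathcal C(B)$ in the $w$ coordinate. For the other direction, write $x\in B$ as a convex combination of the corners $v$ of its grid cell. By (a), $|(f-\ell)(x)-(f-\ell)(v)|\le n\delta$ for each corner. So the same combination of the values $\tilde f(v)$ is within $2n\delta$ of $f(x)$. This extends from the graph to $\mathcal C(B)$ by convexity. □

*Proof of Lemma 2.4.* By symmetry, consider $t\le1/2$, and put $\rho:=(t+1/\kappa)/3\le1/2$.

We first show that $D_i(s)\le\frac43D_i(t)$ for $s\in[t,t+\rho]$. This is clear if $D_i$ is nonincreasing. Otherwise $D_i(s)=D_i(0)(1+\lambda s)$ with $0<\lambda\le\kappa$, and the ratio is at most $1+\rho/(t+1/\lambda)\le4/3$.

The function

$$Q(s):=(R(s)-R(t))\frac{D_1(s)D_2(s)}{D_1(t)D_2(t)}$$

is a polynomial of degree at most two, with $Q(t)=0$ and $Q'(t)=R'(t)$. On $[t,t+\rho]$ it is bounded in modulus by $\frac{16}9\operatorname{osc}R$. Since $\rho Q'(t)=4Q(t+\rho/2)-Q(t+\rho)$, we obtain

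$$|R'(t)|\le\frac{27\operatorname{osc}R}{t+1/\kappa}.$$

A grid interval in $[0,1/2]$ with left endpoint $t$ has length at most $\tau(t+1/\kappa)$. Integration completes the proof. □
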